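# Computing Judgment Aggregation Rules by Memoryless Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group can reach a collective judgment by applying an aggregation rule once, or by letting its members revise their judgments until they agree. We ask when the second method can reproduce the first exactly, if an agent remembers only her current judgment and consults a fixed number of random agents at each revision. We fix an agenda and a *regular* rule: a piecewise linear rule under which each rational judgment wins on a connected set of profiles, including those nearly unanimous for it. The median rule of every metric is regular.

With simultaneous revisions, $n$ agents can agree on the winner of any regular rule in $O(\log n)$ rounds with high probability. This requires a margin of at least $c\sqrt{n\log n}$ agents and at least $c\log n$ initial supporters of each rational judgment. The second condition can be dropped for the Kemeny rule. With sequential revisions, we characterise the regular rules for which near-agreement can be reached, from almost every distribution of judgments, in a number of rounds independent of $n$. The Borda rule qualifies, but no majority-preserving ranking rule on three or more options does. The constants and the sample size depend on the agenda and the rule, and we give no explicit bound on them.

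## 1 Introduction

Judgment aggregation studies how individual answers to logically connected questions can be combined into a consistent collective answer. Most of the theory concerns rules applied by a central authority to the whole profile. The best known is the median rule, which minimises the sum of distances to the individual judgments and becomes the Kemeny rule when the judgments are rankings.

Iterative consensus building dispenses with the authority. List [12] showed that it is subject to an impossibility theorem if issues are revised independently. Slavkovik and Jamroga [19] gave up independence and let the agents move towards one another in a graph of judgments. They studied when their algorithm ends in a consensus, and asked how that consensus compares with the winner of the median rule. They also proposed studying agents who make longer moves, or who respond only to randomly selected peers.

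Behind these questions lies a more basic one: *which aggregation rules can be the outcome of such a process at all?* If every agent sees the whole profile, she can compute the winner herself. We therefore let her see only a random sample whose size does not grow with the population. As in [12, 19], her judgment is her entire state, and every revision follows the same instructions. Processes of this kind are known for thresholds on a single issue [16], for plurality [3, 7], and for medians on lines and median graphs [8, 9]. To our knowledge, none was known for the Kemeny rule or for the median rule on a general agenda.

We answer the question for regular rules on an arbitrary fixed agenda, as the number $n$ of agents grows.

- Simultaneous revision computes every regular rule in $O(\log n)$ rounds, given a margin of order $\sqrt{n\log n}$ agents and order $\log n$ supporters of each rational judgment. For a class of rules that includes the Kemeny rule, the margin alone suffices (Theorem 6).
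- For almost every initial distribution, simultaneous revision gives near-agreement on the winner in a number of rounds independent of $n$ (Corollary 7). Sequential revision can do so if and only if the rule satisfies a simple geometric condition. The same condition applies when moves must follow the edges of any given connected graph of rational judgments (Theorem 9).
- Given $n^{1/3}\log n$ rounds, sequential revision also computes every regular rule from almost every initial distribution (Theorem 10).

The main obstacle is algebraic. The expected effect of a revision is a polynomial in the current shares of the judgments. If it preserves the ties between two winners, it preserves the entire hyperplane containing those ties, even where some third judgment wins. Such a hyperplane may separate a profile from the consensus it ought to reach. A population that moves simultaneously can jump over it. A population that moves sequentially has to wait for a random fluctuation.

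Section 2 fixes the framework and Section 3 describes the geometry of a rule. Section 4 constructs the algorithm, and Section 5 proves the three theorems. Section 6 applies the characterisation to majoritarian and distance-based rules. Sections 7 and 8 discuss related work and open questions.

## 2 Preliminaries

**Judgments.** An *agenda* is a finite set of issues together with a propositional constraint. A judgment assigns 0 or 1 to each issue, and is *rational* if it satisfies the constraint. Let $X$ be the set of rational judgments, with $|X|\ge2$. The *preference agenda* has an issue for each pair of options, and its rational judgments are the rankings.

**Agents and profiles.** A profile assigns a rational judgment to each of $n$ agents. Its *state* is the vector $\mu$ of the shares $\mu_x$ of the judgments $x\in X$. States lie in the simplex $\Delta$ of distributions on $X$, whose relative interior we denote by $\Delta^\circ$. The vertex $e_x$ is the *consensus* on $x$. "Almost every" refers to Lebesgue measure on $\Delta$.

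**Rules.** Finitely many hyperplanes cut $\Delta^\circ$ into open convex *chambers*. A *piecewise linear rule* $F$ assigns a winner in $X$ to each chamber; compare the hyperplane rules of [15]. Let $W_x$ be the set of $\mu\in\Delta$ such that every chamber with $\mu$ in its closure has winner $x$. This set is open in $\Delta$. For $\mu\in W_x$ we write $F(\mu)=x$, and define the *margin* of $\mu$ as its $\ell_1$-distance from $\Delta\setminus W_x$.

**Definition 1.** A piecewise linear rule is *regular* if, for every $x\in X$, the set $W_x$ is connected and contains $e_x$.

**Example 1.** For a metric $d$ on $X$, the *median rule* $F^{d,\Sigma}$ minimises $D_\mu(x)=\sum_z\mu_zd(x,z)$. If $x$ is a minimiser, it becomes the only one when $\mu$ is moved slightly towards $e_x$. Hence $W_x$ is the set of states at which $x$ is the unique minimiser. This set is convex and contains $e_x$, so the rule is regular. This covers the Hamming, model and drastic distances considered in [19].

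## 3 Walls and Cells

Fix a regular rule $F$. A *wall* is a hyperplane spanned by a common facet of two chambers with different winners. Deleting the other hyperplanes only merges chambers with equal winners, so from now on the chambers are those cut out by the walls.

The rule is *centred* if all its walls pass through one point of $\Delta^\circ$. The Kemeny rule is centred, because all rankings tie at the uniform distribution.

**Definition 2.** A chamber with winner $x$ is *stray* if its closure does not contain $e_x$. Equivalently, some wall strictly separates it from $e_x$.

**Example 2.** The agenda of the doctrinal paradox consists of two premises and their conjunction, so $X=\{000,100,010,111\}$. Take the median rule for the Hamming distance. The wall between the winners $000$ and $010$ consists of the states in which exactly half of the agents accept the second premise. At $\mu=(0.02,0.40,0.29,0.29)$ the values of $D_\mu$ are $1.56$, $1.18$, $1.40$ and $1.44$. Thus $100$ wins although 58% accept the second premise, and the chamber of $\mu$ is stray.

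**Cells.** By a *form* we mean a member of the following finite set of linear functions: the coordinates $\mu_x$, and one function defining each wall. We normalise forms so that $\max_x|\ell(e_x)|=1$. The *home* of $x$ is

$$U_x=\{\mu\in\Delta:\ \ell(\mu)/\ell(e_x)>0\text{ for every form with }\ell(e_x)\neq0\}.$$

A chamber meets $U_x$ if and only if its closure contains $e_x$. In that case it lies in $U_x$ and has winner $x$. Since $U_x$ is open in $\Delta$, it follows that $U_x\subseteq W_x$.

The *cells* are the homes and the stray chambers. They are pairwise disjoint and open in $\Delta$. Let $\Sigma$ be the compact set of states that lie in no cell.

Each cell $U$ has a *centre* $o_U\in U$. The centre of $U_x$ is $e_x$, and the other centres are chosen below. Put

$$g_U(\mu)=\min_{\ell(o_U)\ne0}\frac{\ell(\mu)}{\ell(o_U)},\qquad g=\max\{0,\max_U g_U\}.$$

The function $g_U$ is concave, Lipschitz, and positive exactly on $U$. Thus $g$ is continuous and vanishes exactly on $\Sigma$. Since the coordinates are forms, $g\le1$, with equality only at the centres. We use $g$ to measure progress inside a cell.

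**Lemma 1.** Any two chambers with winner $x$ are joined by a sequence of chambers with winner $x$ in which consecutive chambers share a facet.

**Proof.** Suppose the closures of two chambers contain a point $\mu\in W_x$. A generic segment between the chambers, close to $\mu$, gives such a sequence. Now group the chambers with winner $x$ into classes joined by such sequences. The closures of the classes meet $W_x$ in finitely many disjoint, nonempty, relatively closed sets that cover it. As $W_x$ is connected, there is only one class. ∎

The *depth* of a stray chamber is the number of steps in a shortest such sequence to a chamber in the home of its winner. Homes have depth 0. For each stray chamber $C$, fix the next chamber on a shortest sequence, and call the cell containing it the *successor* $C^+$.

**Gates.** Choose a point $q_C$ in the relative interior of the facet between $C$ and that next chamber. Exactly one form vanishes at $q_C$. It does not vanish at the centre of $C^+$, since otherwise $C$ would lie in $C^+$. Different stray chambers give different points $q_C$.

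Use affine coordinates $(s,y)\in\mathbb R\times\mathbb R^{|X|-2}$ with origin $q_C$, orthonormal up to a common scale, in which the wall is $s=0$ and $C$ lies on the side $s>0$. Set $o_C=(1,0)$. Define the *box*, the *gate* and the *core* of $C$ by

$$B_C=[-5,5]\times\{|y|\le5\},\quad R_C=[-1,4]\times\{|y|\le4\},\quad K_C=[-1,3]\times\{|y|\le3\}.$$

Choose the scales, in order of increasing depth, small enough that the following hold.

- **(B1)** The boxes are disjoint. Every form that does not vanish at $q_C$ satisfies $\ell(\mu)/\ell(\nu)\ge0.9$ for all $\mu,\nu\in B_C$.
- **(B2)** On the half $s<0$ of $B_C$ we have $g=\kappa|s|$, where $\kappa=\kappa(C^+)>0$ depends only on $C^+$.

For (B2), note that only one term of the minimum defining $g_{C^+}$ vanishes at $q_C$. Its slope is proportional to the scale, so the slopes can be made equal for all chambers with the same successor.

Each box lies in $\Delta^\circ\cap W_x$, where $x$ is the winner of $C$, and meets no cells other than $C$ and $C^+$. By (B2):

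> **(∗)** A state of $C^+$ with $g>\kappa(C^+)$ lies in no gate, except possibly the gate of $C^+$ itself.

## 4 Iteration Algorithm

A *protocol* consists of an integer $k$ and a distribution $\pi(\cdot\mid x;x_1,\dots,x_k)$ on $X$ for each $x,x_1,\dots,x_k\in X$. It depends neither on $n$ nor on time.

> **Algorithm 1** (one revision by an agent who holds $x$).
> 1. Draw $k$ agents uniformly, with replacement, and read their judgments $x_1,\dots,x_k$.
> 2. Replace $x$ by a judgment drawn from $\pi(\cdot\mid x;x_1,\dots,x_k)$.

In a *simultaneous* round all agents revise independently, reading the profile of the previous round. In a *sequential* step one uniformly chosen agent revises, and $n$ steps count as one round. A protocol is *imitative* if it ignores $x$ and always selects one of $x_1,\dots,x_k$.

Let $T(\mu)$ be the distribution of the new judgment when $x,x_1,\dots,x_k$ are independent with distribution $\mu$. This *mean map* $T:\Delta\to\Delta$ is polynomial. We will design $T$ first, and recover the protocol by a device familiar from coin simulation [14].

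**Lemma 2.** Let $(p_z)_{z\in X}$ be polynomials that sum to 1 on $\Delta$. Suppose each is zero, or is a monomial $m_z$ times a polynomial positive on $\Delta$. Then, for some $k$, there is a randomised function of $k$ independent samples from $\mu$ whose output has distribution $p(\mu)$ for every $\mu\in\Delta$. If $\mu_z$ divides $m_z$, then $z$ is output only when it is sampled.

**Proof.** Pólya's theorem [18] states that a homogeneous polynomial positive on $\Delta$ has nonnegative coefficients after multiplication by a sufficiently high power of $\sum_x\mu_x$. Homogenising and applying it, we can write $p_z=\sum_{|\alpha|=k}a_{z,\alpha}\mu^\alpha$ on $\Delta$ with all $a_{z,\alpha}\ge0$. These homogeneous polynomials sum to $(\sum_x\mu_x)^k$, so $\sum_za_{z,\alpha}=\binom k\alpha$. When the sample has count vector $\alpha$, output $z$ with probability $a_{z,\alpha}/\binom k\alpha$. Every monomial used for $z$ is divisible by $m_z$. ∎

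The mean map will push states away from $\Sigma$ and towards the centres, except in the gates. There its behaviour is prescribed by a *gate function*: a smooth $\tau:\mathbb R\to\mathbb R$ with $\tau(0)=0$, with $\tau(s)=2s$ for $s\le-1$, and with $|\tau(s)|\le2$ for $s\ge-1$.

Fix a smooth function $b$ that equals $2s$ for $s\le1/4$, equals $(1+s)/2$ for $s\ge1/2$, and lies between these two values elsewhere. Fix a smooth $\chi(s,y)\in[0,1]$ that equals 1 when $s\le3$ and $|y|\le3$, and equals 0 when $s\ge4$ or $|y|\ge4$. In the coordinates of each box, put

$$G(s,y)=\big(\chi\,\tau(s)+(1-\chi)\,b(s),\ y/2\big).$$

Thus $G=(\tau(s),y/2)$ on the core and $G=(b(s),y/2)$ outside the gate. The gate is mapped into $[-2,2.5]\times\{|y|\le2\}$.

**Lemma 3.** For every gate function there is $\eta>0$ such that, for all sufficiently small $\varepsilon>0$, some imitative protocol has a mean map $T$ with the following properties. Here $Z_x=\{\mu\in\Delta:\mu_x\ge1-\eta\}$, which lies in $U_x$ and meets no gate.

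- **(T1)** Outside the gates, $\ell(T\mu)/\ell(\mu)\ge1/3$ for every form with $\ell(\mu)\neq0$. The ratio is at least $3/2$ if also $g(\mu)\le\eta$ and $|\ell(\mu)|\le\eta$.
- **(T2)** If $\mu$ lies in a cell $U$, outside the gates and the sets $Z_x$, then $g_U(T\mu)\ge(1+\eta/4)\,g_U(\mu)$.
- **(T3)** On $Z_x$ we have $1-T(\mu)_x\le\frac23(1-\mu_x)$. The derivative of $T$ at $e_x$ is invertible.
- **(T4)** On each gate, $T$ is within $\varepsilon$ of $G$ in the $C^1$ norm, and so is $T^s/s$ of $G^s/s$. Superscripts denote components in box coordinates. Both pairs of functions agree at $q_C$. In particular, $T(R_C)\subseteq[-2.1,2.6]\times\{|y|\le2.1\}$.

**Proof.** We build a smooth map $S$ and then approximate it by a polynomial that preserves all the hyperplanes.

*The smooth map.* Cover $\Delta$ by the following relatively open sets, each carrying a map into $\Delta$.

1. For each stray chamber, take $\{-2<s<5,\ |y|<5\}$ with the map $G$.
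2. For each cell $U$, take $U$ minus the gates, with the map $M_U(\mu)=(\mu+o_U)/2$.
3. For each $p\in\Sigma$ outside the gates, take a neighbourhood of $p$ disjoint from the gates, with the map $E_p(\mu)=2\mu-p$. Make it so small that each form with $\ell(p)\ne0$ is nonzero on it and satisfies $\ell(E_p\mu)/\ell(\mu)\ge1/2$ and $|\ell(E_p\mu)|\ge2g(\mu)$. This is possible because $g(p)=0$. The forms with $\ell(p)=0$ are doubled by $E_p$.

Let $S$ be the convex combination of these maps given by a finite smooth partition of unity subordinate to the cover. Then $S=G$ on the gates. Also $S=M_{U_x}$ near $e_x$, because $g\le1/2$ on the sets of type 3.

For every form, each local map multiplies $\ell$ by a smooth function on its domain. Hence $\ell(S\mu)=Q_\ell(\mu)\ell(\mu)$ for a smooth *multiplier* $Q_\ell$. Inspection of the three types, using (B1) for $G$, gives:

- $Q_\ell\ge1/2$ outside the gates, and everywhere if $\ell$ is a coordinate;
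- $Q_\ell=2$ at every point of $\Sigma\cap\{\ell=0\}$ that is not interior to a gate.

Put $\theta(t)=\min\{2t,(1+t)/2\}$. We claim that

$$g_U(S\mu)\ge\theta(g_U(\mu))\quad\text{for }\mu\in U\text{ outside the gates.}\tag{1}$$

By concavity it suffices to check each local map. For $M_U$ the new value is $(1+g_U(\mu))/2$. For $E_p$ it is at least $2g_U(\mu)$, by the choice of neighbourhood and since $|\ell(o_U)|\le1$. For $G$ there are three cases. If $s<0$, the value doubles by (B2). If $0<s\le1/2$, then (B1) shows that the old value is $s$ and the new one is at least $\min\{b(s),0.9\}\ge\theta(s)$. If $s\ge1/2$, then $G=M_C$. This proves (1).

By compactness we can choose $\eta<1/4$ so small that:

- outside the gates, $g\le\eta$ and $|\ell|\le\eta$ imply $Q_\ell\ge7/4$;
- in a stray chamber, every state with $g>1-\eta$ lies in its gate;
- $Z_x$ lies in $U_x$, misses the gates, and has a neighbourhood on which $S=M_{U_x}$.

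*The polynomial map.* Write $S-\mathrm{id}=\sum_if_iV_i$, with smooth functions $f_i$ and affine vector fields $V_i$ taken from

$$o_U-\mu,\qquad \mu-p,\qquad (s,0),\qquad (0,y).$$

This is possible for $G$ because $G^s/s$ is smooth. For each $i$ and each form $\ell$, either $\ell\circ V_i$ is a constant multiple of $\ell$, or $f_i$ vanishes near $\Delta\cap\{\ell=0\}$. Let $h_i$ be the product of the forms for which the first alternative fails. Then $f_i/h_i$, extended by zero, is smooth on $\Delta$.

By the Weierstrass theorem, approximate $f_i/h_i$ in $C^1(\Delta)$ by a polynomial $P_i$. Adding a small interpolating polynomial makes the approximation exact at the finitely many points $q_C$. Set

$$T=\mathrm{id}+\sum_iP_ih_iV_i .$$

Every form $\ell$ divides $h_i\cdot(\ell\circ V_i)$. So $T$ has the polynomial multipliers

$$1+\sum_iP_i\,\frac{h_i\cdot(\ell\circ V_i)}{\ell},$$

and replacing $P_i$ by $f_i/h_i$ in this expression gives $Q_\ell$. Thus $T$ and its multipliers can be made $\varepsilon$-close in $C^1$ to $S$ and its multipliers, with equality at each $q_C$.

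This gives (T1) and (T4). It gives (T3) because $S(\mu)=(\mu+e_x)/2$ near $Z_x$. In the situation of (T2) we have $g\le1-\eta$, so (1) yields

$$g_U(T\mu)\ge(1-2\varepsilon)\,g_U(S\mu)\ge(1-2\varepsilon)(1+\eta/2)\,g_U(\mu),$$

which suffices for small $\varepsilon$. Finally, the coordinates of $T$ sum to 1, and $T(\mu)_x$ is $\mu_x$ times a polynomial positive on $\Delta$. Lemma 2 supplies the protocol. ∎

## 5 Reaching Consensus

Throughout this section $n$ is sufficiently large, and constants may depend on the agenda and the rule.

The *limit trajectory* from $\mu$ is the orbit $T^t(\mu)$ under simultaneous revision. Under sequential revision it is the solution $\phi_t(\mu)$ of $\dot\mu=V(\mu)$, where $V=T-\mathrm{id}$. Over any fixed number of rounds, the largest distance between the process and its limit trajectory tends to zero in probability as $n\to\infty$, uniformly in the initial state. In the first case this is the law of large numbers; for the second, see [5].

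**Definition 3.** A protocol computes $F$ *in bounded time*, under a given schedule, if for almost every $\mu$ the limit trajectory converges to $e_{F(\mu)}$.

For such $\mu$, any prescribed share below 1 then adopts the winner, with probability tending to 1, within a number of rounds independent of $n$.

### 5.1 Simultaneous iteration

Let $\mu^t$ be the state after $t$ rounds of a protocol from Lemma 3. Given the past, $n\mu^{t+1}$ is multinomial with parameters $n$ and $T\mu^t$. Put $\delta=c_1\sqrt{\log n/n}$. Call a round *good* if

$$\|\mu^{t+1}-T\mu^t\|_1\le\delta/10,$$

and $\mu^{t+1}_x\ge0.9\,T(\mu^t)_x$ whenever $T(\mu^t)_x\ge c_1\log n/n$. For a large constant $c_1$, Chernoff bounds show that each round is good with conditional probability at least $1-n^{-3}$.

We first choose a gate function that throws the state over the wall. Some orbits stay in the gate forever, but they form a set too thin to hold the random process.

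**Lemma 4.** There is a gate function such that the following holds for small $\varepsilon$. From any state in $R_C$, with probability $1-O(n^{-2})$, the process leaves $R_C$ within $O(\log n)$ rounds and lands in $C^+$ with $g>\kappa(C^+)$. Almost every orbit of $T$ starting in $R_C$ eventually leaves in the same way.

**Proof.** Let $\lambda\ge10$ be a large constant, and put

$$I_0=\left[-\tfrac3{2\lambda},\tfrac3{2\lambda}\right],\qquad I_1=\tfrac12+I_0 .$$

Choose a gate function with $\tau(s)=\lambda s$ on $I_0$ and $\tau(s)=\lambda(\frac12-s)$ on $I_1$. Require $\tau\ge3/2$ between these intervals, and $\tau\le-3/2$ on the rest of the line. Let $\Omega_i=I_i\times\{|y|\le3\}$.

By (T4), a good round takes a state in the gate either into the core or into the part $s<-1$ of the box. The latter is the required exit, by (B2). From $K_C\setminus(\Omega_0\cup\Omega_1)$, a good round gives $s\le-1.3$ or $s\ge1.3$. In the second case the next good round gives $s\le-1.3$. It therefore suffices to bound the length of an uninterrupted stay in $\Omega_0\cup\Omega_1$.

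*Expansion along an itinerary.* Fix $(i_0,\dots,i_t)\in\{0,1\}^{t+1}$. We define $(2/\lambda)$-Lipschitz functions $\zeta_j(y)$ with values in $I_{i_j}$ by backward induction. Let $\zeta_t$ be constant. Given $\zeta_{j+1}$, consider on $\Omega_{i_j}$ the function

$$H(s,y)=T^s(s,y)-\zeta_{j+1}(T^y(s,y)).$$

By (T4), it is 1-Lipschitz in $y$, satisfies $|H(s,y)-H(s',y)|\ge\frac\lambda2|s-s'|$, and has opposite signs at the two ends of $I_{i_j}$. Let $\zeta_j(y)$ be its unique zero. This function is $(2/\lambda)$-Lipschitz. Extend it to all $y$ by projecting onto the ball $|y|\le3$. With $\rho_j=|s-\zeta_j(y)|$ we obtain

$$\rho_{j+1}(T\mu)\ge\tfrac\lambda2\,\rho_j(\mu)\qquad(\mu\in\Omega_{i_j}).\tag{2}$$

*The effect of noise.* Put

$$\Phi_j=\min\Big\{1,\ \frac{2}{\sqrt{\lambda n}\,\rho_j(\mu^j)}\Big\}.$$

We claim that $\mathbb E[\Phi_{j+1}\mid\mu^j]\le\Phi_j/4$ whenever $\mu^j\in\Omega_{i_j}$.

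Write $\xi=\sqrt n(\mu^{j+1}-T\mu^j)$ in box coordinates. Since $T\mu^j\in B_C\subset\Delta^\circ$, its component $\xi^s$ is a normalised sum of independent bounded variables with variance bounded below. Using the Berry–Esseen theorem, we get a constant $c_0$, depending on the box but not on $\lambda$, such that

$$\mathbb E|\xi|^2\le c_0,\qquad \Pr(|\xi^s-a|\le2r)\le c_0(r+n^{-1/2})\quad\text{for all }a\in\mathbb R,\ r>0 .$$

Let $m=\sqrt n\,\rho_{j+1}(T\mu^j)$ and $m'=\sqrt n\,\rho_{j+1}(\mu^{j+1})$. Then $m'$ differs from $|\pm m+\xi^s|$ by at most $2|\xi|/\lambda$, with a sign determined by $\mu^j$. Moreover, (2) gives $\Phi_j\ge\min\{1,\sqrt\lambda/m\}$.

If $m\le\sqrt\lambda$, then $\Phi_j=1$. Take $r=\lambda^{-1/4}$ and split according to whether $m'\le r$:

$$\mathbb E\Phi_{j+1}\le c_0(r+n^{-1/2})+\frac{4c_0}{(\lambda r)^2}+\frac2{\sqrt\lambda\,r}\le\frac14 .$$

If $m>\sqrt\lambda$, use that $m'\ge m/2$ unless $|\xi|>m/4$:

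$$\mathbb E\Phi_{j+1}\le\frac4{\sqrt\lambda\,m}+\frac{16c_0}{m^2}\le\frac{\sqrt\lambda}{4m}.$$

Both final inequalities hold for large $\lambda$ and $n$, which proves the claim.

On the event that $\mu^j\in\Omega_{i_j}$ for all $j\le t$, we have $\Phi_t\ge(\lambda n)^{-1/2}$. By the claim, this event has probability at most $\sqrt{\lambda n}\,4^{-t}$. Summing over the itineraries gives $2\sqrt{\lambda n}\,2^{-t}$, which is at most $n^{-2}$ for some $t=O(\log n)$.

*Orbits of $T$.* By (2), a point whose orbit follows the itinerary has $\rho_0\le(2/\lambda)^t$. The points whose orbits remain in $\Omega_0\cup\Omega_1$ forever therefore have measure $O((4/\lambda)^t)$ for every $t$, and form a null set. By (T3) the Jacobian determinant of $T$ is a nonzero polynomial, so preimages of null sets are null. The last assertion follows. ∎

Next we show that the process gets away from $\Sigma$ without changing the winner. The initial state may lie on many walls even when its margin is large.

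**Lemma 5.** There is a constant $c_2$ with the following property. Suppose $\mu^0\in W_x$ has margin greater than $c_2\delta$, and all its coordinates are at least $c_1\log n/n$. Let $t_1$ be the first time at which the state lies in a gate or has $g\ge\eta/4$. With probability $1-O(n^{-2})$, we have $t_1=O(\log n)$ and $\mu^{t_1}\in W_x$.

**Proof.** We consider only rounds before $t_1$. Call a form *settled* if $|\ell(\mu^t)|\ge\delta$. By (T1), in a good round a settled form keeps its sign and satisfies

$$|\ell(\mu^{t+1})|\ge\min\{1.4\,|\ell(\mu^t)|,\ \eta/4\}.\tag{3}$$

Likewise, while rounds are good, every coordinate satisfies $\mu_z^{t+1}\ge\min\{1.35\,\mu^t_z,\eta/4\}$. After $O(\log n)$ good rounds all coordinates are at least $\eta/4$, and good rounds keep them so.

From then on, consider an unsettled wall form $\ell$. Put $m=\sqrt n\,|\ell(\mu^t)|$ and $\Phi=\min\{1,20/m\}$, and use primes for the values in the next round. The variable $\sqrt n\,\ell(\mu^{t+1})$ has mean of absolute value at least $1.5m$. Its variance lies between a positive constant and 1.

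If $m>20$, Chebyshev's inequality gives $\Pr(m'<1.25m)\le16/m^2$, so $\mathbb E\Phi'\le0.84\,\Phi$. If $m\le20$, the Berry–Esseen theorem gives $\Pr(m'\ge40)\ge p$ for a constant $p>0$, so $\mathbb E\Phi'\le(1-p/2)\Phi$.

An unsettled form has $\Phi\ge n^{-1/2}$. Hence, with probability $1-O(n^{-2})$, each form is settled within $O(\log n)$ rounds unless $t_1$ comes first. By (3), after $O(\log n)$ further rounds all forms have absolute value at least $\eta/4$. Such a state lies in a cell and has $g\ge\eta/4$. This bounds $t_1$.

Let $C$ be a chamber whose closure contains $\mu^{t_1}$. The forms settled at time 0 have kept their signs, so $\mu^0$ violates each inequality defining $\overline C$ by at most $\delta$. Hoffman's bound [10] says that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Thus $\mu^0$ is within $c_2\delta$ of $\overline C$, for a constant $c_2$ that serves all chambers. By the margin assumption, $\overline C$ meets $W_x$, so $C$ has winner $x$. Since $\mu^{t_1}$ lies in a cell or a gate, it belongs to some $W_z$, and $z$ must be $x$. ∎

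We can now prove the main result.

**Theorem 6.** For every regular rule $F$ on any agenda there are an imitative protocol and a constant $c$ such that the following holds for all large $n$. Suppose that

1. the initial state $\mu^0$ has margin at least $c\sqrt{\log n/n}$, and
2. every rational judgment is initially held by at least $c\log n$ agents.

Then, with probability at least $1-1/n$, simultaneous iteration reaches consensus on $F(\mu^0)$ within $c\log n$ rounds and stays there. If $F$ is centred, there is a protocol, not necessarily imitative, for which condition 1 alone suffices.

**Proof.** Use the protocol of Lemma 3 with the gate function of Lemma 4, and let $x=F(\mu^0)$. Lemma 5 brings the process to a gate with winner $x$, or to a cell with winner $x$ at a state with $g\ge\eta/4$.

Suppose the state lies in a cell, outside the gates and $Z_x$, and $g$ is bounded below by a positive constant. By (T2), a good round keeps it in that cell and multiplies $g$ by at least $1+\eta/8$. Since $g\le1$, it enters a gate or $Z_x$ within $O(1)$ good rounds.

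From a gate $R_C$, Lemma 4 brings it to $C^+$ with $g>\kappa(C^+)$. By (∗), the only gate it can enter next is that of $C^+$. The depth therefore decreases from one gate to the next, while the winner is unchanged. So the process reaches $Z_x$ in $O(\log n)$ rounds.

By (T3), good rounds keep it in $Z_x$, where the expected number of dissenters shrinks by a factor of at most $2/3$ per round. By Markov's inequality, none is left after $O(\log n)$ further rounds, except with probability $O(n^{-2})$. Also $T(e_x)=e_x$, so the consensus persists. The total failure probability is $O(n^{-2})$.

Now suppose that all walls pass through $u\in\Delta^\circ$. Put $\omega(\mu)=1-\sum_z\mu_z^2$ and

$$T'=(1-\varepsilon\omega)\,T+\varepsilon\omega\,u .$$

To realise this map, an agent samples two extra agents. If they disagree, then with probability $\varepsilon$ she draws her new judgment from $u$. Otherwise she follows the original protocol.

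Wall forms satisfy $\ell(T'\mu)=(1-\varepsilon\omega)\ell(T\mu)$, and coordinates satisfy $T'(\mu)_z\ge(1-\varepsilon)T(\mu)_z$. Moreover, $\omega\le2(1-\mu_x)$, and $T'$ is $O(\varepsilon)$-close to $T$ in $C^1$. The estimates in Lemma 3 were obtained with room to spare, so for small $\varepsilon$ they hold for $T'$. Only the exact agreement at $q_C$ is lost, and we have not used it.

Condition 2 was needed only in Lemma 5, and only if $t_1>0$. In that case $g(\mu^0)<\eta/4$, so $\mu^0$ is bounded away from the vertices and $\omega(\mu^0)$ is bounded below. After one good round of $T'$, every coordinate is bounded below by a positive constant, and the settled forms have kept their signs. The proof of Lemma 5 continues unchanged. ∎

In particular, memoryless agents can find the Kemeny ranking of any profile with a sufficient margin, even if nobody holds that ranking initially.

The order of the running time is optimal. There are two states at distance $O(\delta)$ that satisfy conditions 1 and 2 and have different winners. Every mean map is Lipschitz and the noise per round is $O(\delta)$ with high probability, so any protocol needs $\Omega(\log n)$ rounds to separate them.

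**Corollary 7.** Every regular rule is computed in bounded time by an imitative protocol under simultaneous revision.

**Proof.** Preimages of null sets under $T$ are null. Hence almost every state lies in a cell and has an orbit that avoids the exceptional sets of Lemma 4. By (T2), Lemma 4 and (∗), such an orbit reaches $Z_x$, where $x$ is its initial winner. By (T3) it converges to $e_x$. ∎

### 5.2 Sequential iteration

The analogue of Corollary 7 fails for sequential revision, for the following reason.

**Lemma 8.** Consider any protocol. Let $p\in\Delta^\circ$ lie on a hyperplane $\{\ell=0\}$, and let $x\ne z$. Suppose that, near $p$, the trajectory $\phi_t(\mu)$ converges to $e_x$ for almost every $\mu$ with $\ell(\mu)>0$, and to $e_z$ for almost every $\mu$ with $\ell(\mu)<0$. Then the sign of $\ell$ is constant along every trajectory in $\Delta$.

**Proof.** Suppose $\ell\circ V$ is nonzero at a point of the hyperplane near $p$. For a small $t$, the map $\phi_t$ then carries an open set on one side diffeomorphically onto an open set on the other side, both near $p$. Diffeomorphisms preserve null sets, so some trajectory converges to both $e_x$ and $e_z$. This is impossible.

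Thus the polynomial $\ell\circ V$ vanishes on an open part of the hyperplane, and hence on all of it. Therefore $\ell\circ V=a\ell$ on $\Delta$ for a polynomial $a$, and

$$\ell(\phi_t\mu)=\ell(\mu)\exp\int_0^ta(\phi_r\mu)\,dr .\qquad∎$$

For the positive results, we note two properties of the protocols of Lemma 3. By (T2) and the concavity of $g_U$, a trajectory in a cell, outside the gates and the sets $Z_x$, remains in that cell while $g$ grows at exponential rate at least $\eta/4$. By (T3), a trajectory in $Z_x$ converges to $e_x$.

**Theorem 9.** For a regular rule $F$ the following are equivalent.

1. Some protocol computes $F$ in bounded time under sequential revision.
2. $F$ has no stray chamber.
3. For every connected graph on $X$, statement 1 holds for a protocol in which agents move only along edges of that graph.

**Proof.** (1 ⇒ 2) Lemma 8 applies to every wall, so no trajectory crosses a wall. A chamber with winner $x$ contains a state whose trajectory converges to $e_x$. Hence no wall strictly separates that chamber from $e_x$.

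(2 ⇒ 1) Apply Lemma 3. There are no gates, and every cell is a home. By the two properties above, every trajectory in $U_x$ converges to $e_x$.

(1 ⇒ 3) Orient a spanning tree of the graph. Since the coordinates of $V$ sum to zero, we can write $V=\sum J_{xz}\,(e_z-e_x)$, summed over the oriented edges $xz$, with polynomials $J_{xz}$. Choose $L$ larger than every $|J_{xz}|$ on $\Delta$. For each such edge, let an agent at $x$ move to $z$, and an agent at $z$ move to $x$, with the respective probabilities

$$\varepsilon\,(L+J_{xz})\prod_{w\ne x}\mu_w\qquad\text{and}\qquad\varepsilon L\prod_{w\ne z}\mu_w .$$

For small $\varepsilon$ the probability of staying is positive on $\Delta$. Lemma 2, applied for each current judgment, realises these probabilities. The new vector field is $\varepsilon(\prod_w\mu_w)V$.

Trajectories of $V$ that start in $\Delta^\circ$ remain there, because $\dot\mu_w\ge-\mu_w$. On $\Delta^\circ$ the new field is a positive continuous multiple of $V$. It therefore has the same forward trajectories up to a change of time, and the same limits.

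The implication 3 ⇒ 1 is immediate. ∎

The implication 1 ⇒ 2 uses only that $V$ is polynomial. It therefore also holds when random groups of a fixed size meet one after another and all their members revise, as in [9].

Stray chambers delay sequential iteration, but a finite population can still leave them.

**Theorem 10.** For every regular rule $F$ there is an imitative protocol with the following property. If the initial states converge, as $n\to\infty$, to a point $\mu$ of a chamber, then sequential iteration reaches consensus on $F(\mu)$ within $n^{1/3}\log n$ rounds with probability tending to 1.

**Proof.** Apply Lemma 3 to a gate function with $\tau(s)=s-s^2$ near 0 and $\tau(s)<s$ for all $s\ne0$. Let $x=F(\mu)$, and define the relatively open sets

$$O_C=\{-1<s<2.7,\ |y|<2.2\},\qquad O_x=\{\nu\in\Delta:\nu_x>1-\eta/2\}.$$

*Between gates.* In a gate, (T4) shows that the derivatives of $s$ and $|y|$ along a trajectory are at most $2.6-s$ and $2.1-|y|$. It also shows that $\dot s<0$ on the face $s=-1$. A trajectory in $R_C$ therefore either enters $O_C$, or leaves through that face into $C^+$ with $g>\kappa(C^+)$.

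Since $g$ grows between gates, (∗) shows that the trajectory from $\mu$ reaches $O_x$, or some $O_C$ with winner $x$. Similarly, every trajectory from the compact set $Y_C=[-1.1,-1]\times\{|y|\le3\}$ reaches $O_x$, or some $O_{C'}$ with the same winner and smaller depth. The targets are open. By compactness and the approximation by limit trajectories, the random process makes each of these passages in $O(1)$ rounds with probability $1-o(1)$.

*Inside a gate.* Start in $O_C$. Steps have size $O(1/n)$. In the core, the drift of $s$ per step is at most $-0.09/n$ when $s\ge2.7$, and the same holds for $|y|$ when $|y|\ge2.2$. By Azuma's inequality, the probability of leaving the core through $s=3$ or $|y|=3$ within $n^2$ steps is exponentially small. Any other exit lands in $Y_C$. We show that the expected time spent in the core is $O(n^{4/3})$ steps.

On $[-1,3]$, the function $\tau(s)-s$ is at most a negative constant times $s^2$. By (T4), including the exact agreement at $q_C$,

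$$|V^s-(\tau(s)-s)|=O(\varepsilon)\,|s|\,(|s|+|y|),\qquad |V^y+y/2|=O(\varepsilon)(|s|+|y|).$$

Put $h=s+|y|^2$. For small $\varepsilon$ it follows that $\nabla h\cdot V$ is at most a negative constant times $s^2+|y|^2$. Hence $\nabla h\cdot V\le-\gamma h^2$ on the core, for some $\gamma>0$. The change $h'-h$ in one step therefore satisfies

$$\mathbb E(h'-h)\le-\gamma h^2/n+O(n^{-2}),\qquad \mathbb E(h'-h)^2=\beta/n^2 .$$

Here $\beta$ lies in a fixed interval $[\beta_0,\beta_1]$ with $\beta_0>0$, because $|\nabla h|\ge1$ and every pair of old and new judgments has probability bounded below.

Choose $a>0$ with $\gamma a^2\ge\beta_1$. Put $v=n^{1/3}h$ and $\Psi=\arctan(v+a)$. By Taylor's theorem, the expected change of $\Psi$ in one step is at most

$$-\frac{n^{-4/3}}{1+(v+a)^2}\left(\gamma v^2+\frac{\beta\,(v+a)}{1+(v+a)^2}\right)+O(n^{-5/3}).$$

The bracket is positive. Indeed, for $v\ge-a$ its two terms are nonnegative and not both zero. For $v\le-a$ the first is at least $\beta_1$ and the second at least $-\beta_1/2$. The coefficient of $-n^{-4/3}$ is continuous and tends to $\gamma$ as $|v|\to\infty$, uniformly in $\beta$. It is therefore bounded below by a positive constant. Since $\Psi$ is bounded, optional stopping gives the bound of $O(n^{4/3})$ steps, that is, $O(n^{1/3})$ rounds.

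*Absorption.* Only boundedly many gates are passed. By Markov's inequality, the process reaches $O_x$ within $\frac12n^{1/3}\log n$ rounds with probability $1-o(1)$. In $Z_x$, by (T3), each step multiplies the expected share of dissenters by at most $1-1/(3n)$. Azuma's inequality keeps the process in $Z_x$ for $n^2$ steps with probability $1-o(1)$. Markov's inequality then gives consensus after $O(\log n)$ further rounds. ∎

## 6 Properties of Consensus

We now ask which familiar outcomes sequential iteration can produce in bounded time.

### 6.1 Majoritarian consensus

A state is *majority-consistent* if every issue has a strict majority and these majorities form a rational judgment. A rule is *majority-preserving* if it selects that judgment at every such state. Call an issue *free* if two rational judgments differ on that issue alone.

**Proposition 11.** Suppose that, for some protocol, $\phi_t(\mu)$ converges to consensus on the majority judgment for almost every majority-consistent $\mu$. Then the majority on a free issue never changes along any trajectory. In particular:

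1. On the preference agenda with at least three options, a strict Condorcet cycle persists forever, and along such a trajectory no ranking ever has a share above $1/2$.
2. On the agenda of Example 2, suppose both premises have strict majorities. If the trajectory converges to a consensus, that consensus agrees with both majorities.

**Proof.** Let $x$ and $z$ differ on one issue only. Near $(e_x+e_z)/2$, all other issues are nearly unanimous. The majority judgment there is $x$ on one side of the hyperplane where that issue is tied, and $z$ on the other. Lemma 8 applies at a nearby point of the hyperplane in $\Delta^\circ$.

Every issue of the preference agenda is free, since two adjacent options can be swapped. A ranking with a share above $1/2$ would make the majority relation transitive. This proves part 1. Both premises in Example 2 are free, which proves part 2. ∎

Thus no majority-preserving ranking rule on three or more options can be computed sequentially in bounded time. The Borda rule can. Its walls are the equalities between the scores of two options, so a chamber fixes the order of the scores and has the corresponding consensus in its closure.

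For the doctrinal paradox, consider the *premise-based* rule, which decides the premises by majority and infers the conclusion. It is majority-preserving and has no stray chamber. By part 2 it is, up to a null set, the only majority-preserving rule on this agenda that is computable sequentially in bounded time. None of these conclusions assumes that issues are revised independently.

### 6.2 Distance-based consensus

For the path distance of an agenda graph, the condition of Theorem 9 is a form of single-peakedness.

**Proposition 12.** Let $d$ be the path distance of a connected graph on $X$. Then $F^{d,\Sigma}$ is computable sequentially in bounded time if and only if, for every $\mu\in\Delta$, the function $D_\mu$ is nondecreasing along every shortest path that starts at a minimiser of $D_\mu$.

**Proof.** For each edge $uv$, the only minimisers at $(e_u+e_v)/2$ are $u$ and $v$. So $\{\mu:D_\mu(u)=D_\mu(v)\}$ is a wall.

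Suppose there is no stray chamber, and let $uv$ be an edge with $d(x,v)=d(x,u)+1$. The linear function $D_\mu(v)-D_\mu(u)$ is positive at $e_x$, and hence on every chamber with winner $x$. Every state at which $x$ is a minimiser lies in the closure of such a chamber. This gives the stated monotonicity.

Conversely, assume monotonicity. We first show that every wall comes from an edge. Let chambers with winners $u\neq v$ share a facet, and suppose $w$ is an inner vertex of a shortest path from $u$ to $v$. On the facet,

$$D_\mu(u)\le D_\mu(w)\le D_\mu(v)=D_\mu(u).$$

Therefore $D_\mu(w)=(1-t)D_\mu(u)+tD_\mu(v)$ identically in $\mu$, for some real $t$. Evaluating at $e_u$ gives $0<t<1$. Evaluating at $e_w$ then equates zero with a positive number. So $u$ and $v$ are adjacent.

Now take a chamber with winner $x$ and the wall of an edge $uv$. If $d(x,u)=d(x,v)$, then $e_x$ lies on the wall. Otherwise the edge lies on a shortest path from $x$, and monotonicity puts the chamber and $e_x$ on the same side. Hence there is no stray chamber. Theorem 9 completes the proof. ∎

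Complete graphs satisfy the condition trivially. Median graphs satisfy it because their medians lie on the majority side of every edge [2]. So the two main settings of earlier work, plurality and median graphs, are both free of stray chambers.

## 7 Related Work

Slavkovik and Jamroga [19] analyse one specific algorithm, in which each agent sees the whole profile and moves to an adjacent judgment. We instead fix the desired outcome and ask whether any algorithm with bounded samples produces it. The protocols of Theorems 6 and 10 may move between any two rational judgments, that is, along their complete agenda graph. Theorem 9 also covers their model graph. List's impossibility theorem [12] rests on independence between issues, whereas Proposition 11 rests on bounded samples and sequential revision. Pettit [17] argued on normative grounds that deliberative democracy favours the premise-based procedure. Section 6.1 singles it out for a different reason.

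The closest earlier result is due to Goel and Lee [9]. They show that $O(n\log^2n)$ meetings of three agents give a $(1+O(\sqrt{\log n/n}))$-approximation of the median on every median graph. They also prove an impossibility result for pairs, and ask about extensions of a variant in which a group must select one of its own members' opinions. Our imitative protocols obey that restriction and reach the exact winner for arbitrary metrics, under the stated conditions on the initial profile. Their groups are much smaller, however, and their bounds do not depend on the graph.

Doerr et al. [8] treat medians on a line, Becchetti et al. [3] and d'Amore et al. [7] treat plurality, and Papadimitriou, Petti and Vempala [16] treat thresholds on one issue. The symmetry-breaking argument in Lemma 5 goes back to [8], and a contracting potential for this purpose is used in [7]. The invariant graphs in Lemma 4 are a standard device of hyperbolic dynamics. Becchetti et al. [4] found that simultaneous updates can be far more powerful than sequential ones, for the minority dynamics with growing samples. Mossel [13] classifies the sequential consensus times of monotone rules on one issue, including polynomial times caused by degenerate fixed points.

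Richer models avoid the obstacle studied here. In [6] the agents move towards a winner computed from the whole profile, and in [11] they aggregate rankings by gossiping numerical estimates. Agents with additional states can evaluate Boolean combinations of linear inequalities with integer coefficients [1]. Even a single special round reduces a median rule to plurality: an agent at $z$ can move to $x$ with probability $a_z-\varepsilon d(z,x)$, where $a_z$ normalises the sum. Theorem 6 shows that, under its hypotheses, neither extra memory nor a clock is needed.

## 8 Conclusions

Under the margin and support conditions of Theorem 6, simultaneous memoryless iteration reproduces every regular rule in logarithmic time. This includes the median rule on every agenda. Sequential iteration reaches near-agreement on the winner in bounded time exactly for the regular rules without stray chambers. That condition admits the Borda rule, excludes the Kemeny rule, and selects the premise-based rule among the majority-preserving resolutions of the doctrinal paradox.

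Our protocols are existence results. Their sample size comes from polynomial approximation and may be very large, so they do not make winner determination tractable as the agenda grows. The least sample size for the Kemeny rule is open, as is the class of rules computable with two samples. We also leave open for which rules beyond the centred ones the support condition can be removed, and whether the bound of Theorem 10 can be made polylogarithmic.
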